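\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\CFB}{C_{\text{FB}}}
\newcommand{\CN}{C_{\text{N}}}
\newcommand{\RFB}{\mathcal{C}_{\text{FB}}}
\newcommand{\RN}{\mathcal{C}_{\text{N}}}
\newcommand{\lN}{\lambda_{\text{N}}}

\begin{document}
\title{Uncorrelated Feedback Noise is Asymptotically Harmless for Gaussian Massive Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each user of a $K$-user Gaussian multiple-access channel observes the past outputs through its own additive noise. Suppose these noises are uncorrelated and have bounded variance, however large. For equal powers with a fixed sum, the capacity region is shown to contain the perfect-feedback region scaled by $1-O(\ln\ln K/\ln K)$. For unequal powers, the beamforming gain takes the place of $K$. This determines the equal-power sum-rate capacity with noisy feedback in the limit of many users. The capacity gain factor of approximately 1.54 and the unbounded power gain of perfect feedback are both retained. In contrast, Gaussian feedback noises with a fixed positive correlation cause a loss that does not vanish. As in the standard model, the transmit powers are constrained but the received power is not, and the codes make use of this.
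\end{abstract}

\section{Introduction}
\label{sec:introduction}
Consider $K\ge2$ users that share the complex Gaussian multiple-access channel (MAC)
\begin{align}
   Y = Z + \sum_{k=1}^K X_k
\end{align}
where the noise $Z$ is white and circularly symmetric with variance 1. Over $n$ channel uses, user $k$ may spend an expected energy of $nP_k$, where $P_k>0$. We write $\pi=\sum_k P_k$ for the total power, measure rates in nats, and require a vanishing average error probability.

Without feedback, the largest sum rate is $\ln(1+\pi)$. With \emph{perfect} feedback, every user knows the past values of $Y$, and we denote the capacity region by $\RFB$. Ozarow~\cite{Ozarow} found $\RFB$ for $K=2$. For larger $K$ the region is unknown, but Thomas~\cite{Thomas} proved that its sum rates are at most $2\ln(1+\pi)$. For equal powers, the codes of Kramer~\cite{Kramer02} and the converse of Sula, Gastpar, and Kramer~\cite{Sula} give the sum-rate capacity
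\begin{align} \label{eq:CFB}
   \CFB(\pi)=\ln\left(1+\pi\lambda^*(\pi)\right)
\end{align}
where the power gain $\lambda^*(\pi)$ is the root in $[1,K]$ of
\begin{align} \label{eq:DB}
   (1+\pi\lambda)^{K-1}=\left(1+\pi\lambda-\pi\lambda^2/K\right)^K .
\end{align}
Kramer~\cite{Kramer21} studied \eqref{eq:CFB} for a massive number of users. Its limit $C_\infty(\pi)$ as $K\to\infty$ is the positive root of
\begin{align} \label{eq:Cinf}
   4\sinh^2(C/2)=\pi C .
\end{align}
He showed that $C_\infty(\pi)/\ln(1+\pi)$ peaks at about 1.537, and that $\lambda^*$ is unbounded in $K$ when the power per user is fixed. He also recalled the usual objection to such gains, namely that they presume feedback of very high precision.

The standard model of imprecise feedback gives terminal $k$ the observation
\begin{align} \label{eq:noisy}
   Y_k = Y+N_k, \quad k=0,1,\dots,K
\end{align}
where terminal 0 is the receiver. The input of user $k$ depends on its message and on the past values of $Y_k$. The vectors $(N_0,\dots,N_K)$ are independent and identically distributed (i.i.d.) over time, and independent of the messages and $Z$. Unless stated otherwise, their entries have zero mean, are pairwise uncorrelated, and have variances at most $\sigma^2$. They need not be Gaussian. The usual noisy-feedback MAC has $N_0=0$, while $N_0\ne0$ gives a MAC with generalized feedback~\cite{Carleial}. Let $\RN$ be the capacity region and $\CN$ the sum-rate capacity.

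Feedback noise is known to be troublesome. For one user, Gaussian feedback noise prevents purely linear codes from achieving any positive rate~\cite{KLW}. For two users, Lapidoth and Wigger~\cite{LW} used concatenated codes to show that noisy feedback always helps, and that Ozarow's region is recovered as $\sigma^2\to0$. Dependence-balance bounds show that the benefit disappears as $\sigma^2\to\infty$~\cite{GK,TU}. We know of no earlier determination of $\CN$ for a finite total power and a positive, finite noise variance, either for fixed $K$ or as $K\to\infty$.

This paper shows that many users can remove the noises \eqref{eq:noisy} by themselves, at a vanishing cost in time and power. For equal powers and any fixed $\pi$ and $\sigma^2$, we prove that
\begin{align} \label{eq:main}
   \left(1-O\!\left(\frac{\ln\ln K}{\ln K}\right)\right)\RFB \subseteq \RN \subseteq \RFB
\end{align}
and therefore
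\begin{align} \label{eq:limit}
   \lim_{K\to\infty}\CN=C_\infty(\pi).
\end{align}
The proof emulates an arbitrary perfect-feedback code, so it does not require knowing $\RFB$. The users first agree on a very coarse version of $Y$. They then send weak signals that add coherently and push the error of this version into a small fraction of the signal dimensions. These signals raise the received power, which the model does not constrain.

Sec.~\ref{sec:gains} states and proves the results, including a version of \eqref{eq:main} for arbitrary powers, a version of \eqref{eq:limit} for a class of non-additive feedback channels, and a converse for correlated Gaussian noises. Sec.~\ref{sec:conclusions} discusses what remains open.

\section{Gains with Noisy Feedback}
\label{sec:gains}
We begin with some facts on perfect feedback. Inserting $C=\CFB(\pi)$ into \eqref{eq:DB} gives
\begin{align} \label{eq:param}
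   \lambda^*=\frac{K\left(1-e^{-C/K}\right)}{1-e^{-C}}, \quad
   \pi=\frac{4\sinh^2(C/2)}{K\left(1-e^{-C/K}\right)} .
\end{align}
Both expressions strictly increase with $C$, and $K(1-e^{-C/K})$ increases to $C$ as $K\to\infty$. Hence $\CFB$ increases to $C_\infty$, and $\lambda^*$ increases to $\lambda_\infty=C_\infty/(1-e^{-C_\infty})$. Both $\lambda^*$ and $\lambda_\infty$ strictly increase with $\pi$. By \eqref{eq:Cinf}, we have $\lambda_\infty\to1$ as $\pi\to0$, and $C_\infty(\pi)/\ln\pi\to1$ as $\pi\to\infty$.

The Appendix reviews two coding tools. The first allows us to use public randomness, to assume that a given code always obeys its energy constraints, and to run many copies of a code while controlling only the error probability of each copy. The second allows codes designed for Gaussian noise to be used with other noise of no larger power.

\subsection*{Properties of $\RN$}
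Define the beamforming gain $\kappa$ and the scale $S$ by
\begin{align}
   \kappa=\frac{1}{\pi}\left(\sum_{k=1}^K\sqrt{P_k}\right)^{\!2}, \quad
   S=\max\left\{1,\sigma^2,\frac1\pi\right\}.
\end{align}
Equal powers give $\kappa=K$. The region $\RN$ has the following properties.
\begin{enumerate}
\item \label{p:region} For all $K$, all powers, and every integer $\ell\ge4$ with $\kappa\ge(3S\ell)^{10\ell}$, we have
\begin{align} \label{eq:region}
   (1-3/\ell)\,\RFB\subseteq\RN\subseteq\RFB .
\end{align}
\item \label{p:limit} For equal powers and fixed $\pi$, the limit \eqref{eq:limit} holds whenever $\sigma^2\le K^{o(1)}$.
\item \label{p:helpers} Fix $\sigma^2$ and $P_1,\dots,P_m$, and let $P_k=K^{-3/2}$ for $k>m$, so that the additional users have vanishing total power. As $K\to\infty$, the set of achievable $(R_1,\dots,R_m)$ tends to the $m$-user perfect-feedback region. For $m=2$ this is Ozarow's region.
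\end{enumerate}
The second inclusion in \eqref{eq:region} holds because terminals that know $Y$ can draw the $N_k$ from public randomness. We prove the first inclusion in three steps.

\emph{Step 1: Agreeing on a coarse output.}
We combine dithered quantization~\cite{Zamir} with Slepian--Wolf coding~\cite{SW}. Fix $0<s<1$ and set
\begin{align} \label{eq:theta}
   \theta=(s/5)^2, \quad \Delta=\sqrt S/\theta .
\end{align}
Select a leader $j$ publicly, choosing user $k$ with probability $P_k/\pi$. A \emph{round} consists of $b$ channel uses, where $b$ will tend to infinity with all other parameters fixed. After each use, draw a fresh public dither $U$ that is uniform on the centered square of side $\Delta$. Terminal $k$ computes
\begin{align}
   J_k=\left\lfloor (Y_k+U)/\Delta \right\rceil
\end{align}
where $\lfloor\cdot\rceil$ rounds the real and imaginary parts to the nearest integers. The leader's quantized output is
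\begin{align} \label{eq:V}
   V=\Delta J_j-U=Y+M, \quad M=N_j+Q .
\end{align}
The quantization error $Q$ is uniform on the square, conditioned on all variables generated before $U$. It is thus independent of these variables, with zero mean and variance $\Delta^2/6$. Moreover,
\begin{align} \label{eq:diff}
   J_k-J_j=\left\lfloor (N_k-N_j-Q)/\Delta \right\rceil .
\end{align}
The differences \eqref{eq:diff} are therefore i.i.d.\ over the round, whatever the channel inputs are.

Dithered rounding of a real number $x$ is unbiased and returns $\lfloor x\rfloor$ or $\lceil x\rceil$, so its mean absolute value is $|x|$. Since $\E{|N_k-N_j|^2}\le2S$, the mean absolute values of the real and imaginary parts of \eqref{eq:diff} sum to at most $2\sqrt S/\Delta=2\theta$. Bound the entropy of each part by its cross entropy with the distribution $\frac{1-\theta}{1+\theta}\theta^{|d|}$, $d\in\mathbb Z$. This gives
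\begin{align}
   H(J_k-J_j) & \le 2\ln\frac{1+\theta}{1-\theta}+2\theta\ln\frac1\theta \nonumber\\
   & \le \frac{4\theta}{1-\theta}+\frac4e\sqrt\theta < 5\sqrt\theta=s .
   \label{eq:entropy}
\end{align}

After the round, the leader applies a fresh public random hash with $bs$ nats to its $b$ indices. It broadcasts the hash value in additional channel uses while the other users are silent. With power $P'$, Gaussian codebooks reach all terminals at any rate below
\begin{align} \label{eq:broadcast}
   \ln\left(1+P'/(1+S)\right)
\end{align}
because $Z+N_k$ has variance at most $1+S$. Terminal $k$ then looks for a typical sequence of differences \eqref{eq:diff} that is consistent with its own indices and the hash. By \eqref{eq:entropy}, all $K+1$ terminals recover the $b$ values of $V$ with probability tending to one as $b\to\infty$. The number of rounds will not depend on $b$, so we may analyze the ideal system in which every terminal is given $V$.

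\emph{Step 2: Shaping the common error.}
The error $M$ is much larger than the original noises. However, each user now has its own estimate of $M$, namely
\begin{align} \label{eq:look}
   V-Y_k=M-N_k
\end{align}
and this estimate does not depend on the data. We let the channel average these estimates, as in large relay networks~\cite{GV}. We also pass them through an expanding filter, as in noise-shaping quantization~\cite{CG}. Set
\begin{align} \label{eq:choices}
   s=\frac{1}{8S^2\ell}, \quad g=\sqrt\ell\,\Delta, \quad
   a_k=\sqrt{\frac{P_k}{\kappa\pi}} .
\end{align}
We have $Sg^2=1600^2S^{10}\ell^5\le(3S\ell)^{10}$, so the assumption on $\kappa$ implies
\begin{align} \label{eq:kappa}
   \kappa\ge Sg^{2\ell}.
\end{align}
The weights $a_1,\dots,a_K$ sum to one, and the averaged noise $\bar N=\sum_{k=1}^K a_kN_k$ has variance at most $S/\kappa$.

A \emph{frame} consists of rounds $t=1,\dots,\ell$, each followed by its broadcast. We describe one of the $b$ positions of a round, as all positions are treated alike. Before the frame begins, user $k$ fixes data symbols $x_{k,1},\dots,x_{k,\ell-1}$ and sets $x_{k,\ell}=0$. In round $t$ it sends
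\begin{align} \label{eq:input}
   X_{k,t}=x_{k,t}+a_k\sum_{u=1}^{t-1}g^{t-u}\left(V_u-Y_{k,u}\right).
\end{align}
We call the second term the \emph{echo}. With $x_t=\sum_kx_{k,t}$, equations \eqref{eq:V} and \eqref{eq:look} give
\begin{align} \label{eq:Vt}
   V_t=x_t+Z_t+M_t+\sum_{u=1}^{t-1}g^{t-u}\left(M_u-\bar N_u\right).
\end{align}
The errors in \eqref{eq:Vt} lie close to the single direction $(g,g^2,\dots,g^\ell)$, and the last round measures them without interference from data. For $t<\ell$, all terminals compute
\begin{align} \label{eq:clean}
   V_t-g^{t-\ell}V_\ell=x_t+Z_t+\Xi_t
\end{align}
where $M_1,\dots,M_t$ have canceled exactly and
\begin{align} \label{eq:Xi}
   \Xi_t=\bar N_t-\sum_{u=t+1}^{\ell-1}\frac{M_u-\bar N_u}{g^{u-t}}-\frac{Z_\ell+M_\ell}{g^{\ell-t}} .
\end{align}
The residual $\Xi_t$ is independent of $Z_t$ and of everything that precedes the frame. It is i.i.d.\ over positions and frames.

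Each of $M-N_k$, $M-\bar N$, and $Z+M$ has zero mean and variance at most $\Delta^2/6+4S\le\Delta^2/4$. Terms from different rounds are independent. Using \eqref{eq:choices}, \eqref{eq:kappa}, and $g^2-1\ge g^2/2$, we obtain
\begin{align} \label{eq:residual}
   \E{|\Xi_t|^2}\le\frac S\kappa+\frac{\Delta^2}{4(g^2-1)}
   \le\frac1{g^{2\ell}}+\frac1{2\ell}\le\frac1\ell .
\end{align}
Similarly, since $\pi S\ge1$, the power of the echo of user $k$ is strictly less than
\begin{align} \label{eq:echo}
   a_k^2\,\frac{\Delta^2}{4}\,\frac{g^{2\ell}}{g^2-1}
   \le\frac{P_k\,g^{2\ell}}{2\ell\kappa\pi}\le\frac{P_k}{2\ell}.
\end{align}

\emph{Step 3: Running a perfect-feedback code.}
For each $t<\ell$, equation \eqref{eq:clean} describes $b$ parallel MACs that are used once per frame. Their noise variance is at most $1+1/\ell$, and all terminals know their outputs exactly before the next frame starts.

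Let $\mathbf R\in\RFB$. The rates $\frac{\ell}{\ell+1}\mathbf R$ are achievable with perfect feedback and Gaussian noise of variance $1+1/\ell$: multiply the powers by $1+1/\ell$ and stay silent for a fraction $1/(\ell+1)$ of the time. Take such a code with a large length $n$, and run $(\ell-1)b$ copies over $n$ frames by using the second tool of the Appendix. For large $b$, each copy has a small error probability.

It remains to count energy and time. Per frame, user $k$ spends energy on three tasks.
\begin{itemize}
\item The data symbols need at most $(\ell-1)bP_k$, averaged over the $n$ frames.
\item The echoes need less than $bP_k/2$ by \eqref{eq:echo}. They have zero mean and are independent of the data of the frame, so the two energies add.
\item For the broadcasts, choose $P'=4S$. Then \eqref{eq:broadcast} is at least $\ln3>1$, so $sb$ channel uses per round suffice. The leader spends at most $4Ss\ell b=b/(2S)\le b\pi/2$, and user $k$ is the leader with probability $P_k/\pi$.
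\end{itemize}
The expected total is at most $\ell bP_k$, while a frame lasts $\ell b(1+s)$ channel uses.

To cover failures of Step~1, let user $k$ stop sending \eqref{eq:input} before the energy of these symbols exceeds $n(\ell-\frac12)bP_k$. In the ideal system, this limit is reached with vanishing probability. Indeed, the data energy is bounded, the echo energy obeys the law of large numbers, and the cross term has zero mean and variance $O(b)$.

The power constraints are thus met, and we achieve $\mathbf R$ scaled by
\begin{align}
   \frac{\ell-1}{\ell(1+s)}\cdot\frac{\ell}{\ell+1}\ge1-\frac{2}{\ell+1}-s\ge1-\frac3\ell .
\end{align}
This proves Property~\ref{p:region}.

Next, the choice
\begin{align}
   \ell=\left\lfloor\frac{\ln\kappa}{10\ln(3S\ln\kappa)}\right\rfloor
\end{align}
is permitted in Property~\ref{p:region} whenever $\kappa\ge e$ and $\ell\ge4$, because then $\ell\le\ln\kappa$. This gives \eqref{eq:main} and Property~\ref{p:limit}. For Property~\ref{p:helpers}, observe that $\kappa$ grows as $\sqrt K$ while $S$ is bounded. Furthermore, the projection of $\RFB$ onto the first $m$ rates is the $m$-user region. To see this, make the other messages public, so that all terminals can compute and subtract the other inputs.

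Note that $N_0$ does not affect the limit \eqref{eq:limit}. For example, let $N_0,\dots,N_K$ be i.i.d.\ circularly symmetric Gaussian with variance $\sigma^2$. Feeding back the receiver's output $Y_0$ perfectly gives at most $C_\infty(\pi/(1+\sigma^2))$, whereas the observations \eqref{eq:noisy} give $C_\infty(\pi)$ in the limit. Kosut, Effros, and Langberg~\cite{KEL} call this kind of benefit pooling.

\subsection*{Properties of $\lN$}
Now consider equal powers and $N_0=0$, and define the power gain $\lN$ by
\begin{align}
   \CN=\ln\left(1+\pi\lN(\pi)\right).
\end{align}
We have $1\le\lN\le\lambda^*$, as well as the following properties.
\begin{enumerate} \setcounter{enumi}{3}
\item \label{p:uniform} For fixed $\sigma^2$, we have $\lN(\pi)/\lambda^*(\pi)\to1$ as $K\to\infty$, uniformly over all $\pi>0$.
\item \label{p:general} Instead of \eqref{eq:noisy}, let the users observe $Y$ through independent copies of a fixed memoryless channel $Y\to\tilde Y$. Suppose that
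\begin{enumerate}
\item[(a)] distinct compactly supported distributions of $Y$ give distinct distributions of $\tilde Y$;
\item[(b)] for $Y=X+Z$, the information $I(X;\tilde Y)$ is unbounded over finitely supported $X$.
\end{enumerate}
Then $\lN(\pi)\to\lambda_\infty(\pi)$ as $K\to\infty$, for every fixed $\pi$. Additive noise of any distribution satisfies (a) and (b), even if it has no moments.
\item \label{p:converse} Let $N_1,\dots,N_K$ in \eqref{eq:noisy} be jointly circularly symmetric Gaussian with variance $\sigma^2>0$ and pairwise correlation coefficient $\rho\in[0,1]$. Then
\begin{align} \label{eq:converse}
   \lN(\pi)\le\lambda^*(\pi/\nu)
\end{align}
where $\nu=1+\rho\sigma^2+(1-\rho)\sigma^2/K$.
\end{enumerate}
Concavity of the logarithm gives $\CN/\CFB\ge\lN/\lambda^*$. Property~\ref{p:uniform} thus carries both findings of~\cite{Kramer21} over to noisy feedback. The largest capacity gain factor tends to approximately 1.537, and \eqref{eq:param} gives $\lN=(1+o(1))\ln K$ for a fixed power per user.

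Property~\ref{p:converse} shows that Gaussian feedback noise causes a loss for every finite $K$. For fixed $\pi$, $\sigma^2$, and $\rho$, the loss vanishes as $K\to\infty$ if and only if $\rho=0$. If $\pi$ is fixed and $\sigma^2/K\to\infty$, then no gain remains.

To prove Property~\ref{p:uniform}, first note that $\lN/\lambda^*\ge1/\lambda_\infty$, which is close to one for small $\pi$ and all $K$. For the other $\pi$ we use
\begin{align} \label{eq:gap}
   1-\lN/\lambda^*\le(1+1/\pi)\left(\CFB-\CN\right).
\end{align}
By Property~\ref{p:region}, the right-hand side (RHS) of \eqref{eq:gap} tends to zero as $K\to\infty$, uniformly on compact subsets of $(0,\infty)$. It remains to show that $\CFB-\CN\to0$ as $\pi\to\infty$, uniformly in $K$.

For this we use Step~1 without echoes. Let $\pi\ge1$, so that $S$ is a constant, and fix $0<s<1$. The variance of $M$ is at most $v=S+\Delta^2/6$. Let the leader broadcast with power $\pi$, which keeps the average power of every user at $\pi/K$. By \eqref{eq:broadcast}, it suffices to spend $\tau b$ channel uses per round on the broadcast, where
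\begin{align}
   \tau=2s\big/\ln\left(1+\pi/(1+S)\right).
\end{align}
Set $p=(1+v)/s$, let $\pi>p$, and superimpose two layers. The first is a perfect-feedback code of total power $\pi-p$ for the common output $V$, applied as in the Appendix. The second consists of private i.i.d.\ Gaussian symbols of power $p/K$ per user. Treating these symbols as noise, the first layer achieves $\CFB(\gamma)$, where $\gamma=(\pi-p)/(1+p+v)$.

Given the messages of the first layer, the receiver can compute that layer and subtract it from $Y$. The subtraction is exact unless Step~1 fails. The layer has energy $O(b)$ in all cases, so the mean-square subtraction error per symbol vanishes as $b\to\infty$. The linear estimation bound on conditional entropy shows that the second layer adds a mutual information of at least $\ln(1+p)-o(1)$ per symbol. The first tool of the Appendix now gives
\begin{align}
   (1+\tau)\CN & \ge\CFB(\gamma)+\ln(1+p) \nonumber\\
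   & \ge\ln\left(\frac{\pi-p}{1+s}\,\lambda^*(\gamma)\right).
   \label{eq:layers}
\end{align}
By \eqref{eq:param} and the concavity of $1-e^{-C/K}$ in $C$, we have
\begin{align} \label{eq:ratio}
   \frac{\lambda^*(\gamma)}{\lambda^*(\pi)}\ge\frac{\CFB(\gamma)}{\CFB(\pi)}
   \ge\frac{\ln(1+\gamma)}{C_\infty(\pi)} .
\end{align}
The RHS of \eqref{eq:ratio} does not depend on $K$ and tends to one as $\pi\to\infty$. We also have $\tau\CN\le\tau C_\infty(\pi)\to2s$ and $\CFB(\pi)\le\ln(\pi\lambda^*(\pi))+1/\pi$. Hence \eqref{eq:layers} implies
\begin{align}
   \limsup_{\pi\to\infty}\,\sup_K\,\left(\CFB-\CN\right)\le3s .
\end{align}
Letting $s\to0$ completes the proof.

Property~\ref{p:general} needs a different construction because the observations can no longer be averaged directly. Instead, the users send estimates of a \emph{codeword} that describes $Y$, and the channel averages these estimates. The estimates are similar to those used for statistical deconvolution~\cite{SC}.

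Fix $m\ge2$ and a small $\eta>0$. Choose a perfect-feedback code for $m$ users with powers $(1-\eta)\pi/m$, a large length $n$, a small error probability, and a sum rate close to capacity. By the Appendix, we may assume that its inputs are bounded.

We first quantize the feedback. Let $q$ partition the plane into finitely many dyadic squares and one outer cell. Replace each input $X_{k,i}$ by its conditional expectation $X'_{k,i}$ given the message of user $k$ and the past outputs quantized by $q$. The relative entropy between the old and new joint distributions of the messages and outputs is
\begin{align} \label{eq:KL}
   \sum_{i=1}^n\E{\Big|\sum_{k=1}^m\left(X_{k,i}-X'_{k,i}\right)\Big|^2}
\end{align}
where the expectation is under the old distribution. By martingale convergence, \eqref{eq:KL} tends to zero as $q$ is refined and its squares exhaust the plane. The inputs remain bounded. By Pinsker's and Jensen's inequalities, we can thus fix $q$ so that the error probability stays small and the powers are at most $(1-2\eta/3)\pi/m$.

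Now let $m$ active users run $L$ copies of this code. One step of all copies produces an output $\mathbf Y\in\mathbb C^L$, and user $k$ observes $\tilde{\mathbf Y}_k$. Fix $\epsilon>0$. By (b), for large $L$ the channel from $X$ to $\tilde Y$ has a code of length $\lfloor\eta L\rfloor$ and maximal error probability at most $\epsilon$, with one codeword for each value of $q(\mathbf Y)$. Let $\phi(\mathbf y)$ be the codeword for $q(\mathbf y)$.

For any bounded square $B\subset\mathbb C$, the functions
\begin{align} \label{eq:dense}
   y\mapsto\E{f(\tilde Y)\,\middle|\,Y=y}, \quad f \text{ real and bounded}
\end{align}
are dense in the real space $L^2(B)$. Otherwise, some $\psi\ne0$ is orthogonal to all of them. Its positive and negative parts have the same mass, as seen from $f=1$. After normalization, they are two distinct input distributions with the same output distribution, which contradicts (a). Products of the functions \eqref{eq:dense} therefore span a dense subspace of $L^2(B^L)$. Treating each real coordinate of $\phi$ separately, we find a bounded vector-valued function $\mathbf f$ for which
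\begin{align}
   \bar{\mathbf f}(\mathbf y)=\E{\mathbf f(\tilde{\mathbf Y}_k)\,\middle|\,\mathbf Y=\mathbf y}
\end{align}
is as close to $\phi$ in $L^2(B^L)$ as we wish.

Given the past, $\mathbf Y$ is Gaussian with identity covariance and a bounded mean. By choosing first $B$ and then $\mathbf f$, we can thus make $\bar{\mathbf f}(\mathbf Y)-\phi(\mathbf Y)$ arbitrarily small in probability, uniformly in the past. None of these choices depends on $K$.

After each step, all $K$ users send $\mathbf f(\tilde{\mathbf Y}_k)/K$ in $\lfloor\eta L\rfloor$ additional channel uses. Given $\mathbf Y$, these vectors are i.i.d.\ and their sum has mean $\bar{\mathbf f}(\mathbf Y)$ and variance $O(1/K)$. Because of the noise $Z$, a small change of the channel input changes the output distribution only slightly in total variation. For a suitable $\mathbf f$ and large $K$, each active user therefore decodes $q(\mathbf Y)$ with error probability at most $2\epsilon$. All $L$ copies then run as intended, except with probability $2mn\epsilon$.

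Choose the active users publicly and uniformly at random. The data symbols are bounded, so for small $\epsilon$ every user has power at most
\begin{align}
   (1-\eta/2)\,\pi/K+O(1/K^2)
\end{align}
which is less than $\pi/K$ for large $K$. The additional channel uses reduce the rate by a factor of at most $1+\eta$. Now apply the first tool of the Appendix, and let $K\to\infty$, then $\eta\to0$, and then $m\to\infty$. This gives $\liminf_K\CN\ge C_\infty(\pi)$. The reverse bound holds because users who know $Y$ can simulate their feedback channels.

Finally, let $\tilde Y=Y+N$ for an arbitrary independent $N$. The characteristic function of $N$ is non-zero near the origin, and that of a compactly supported $Y$ is analytic. This gives (a). Any finite number of inputs can be distinguished reliably if they are far enough apart, which gives (b).

To prove Property~\ref{p:converse}, we use the entropy power inequality as El Gamal did for broadcast channels with feedback~\cite{ElGamal}. Define $\bar N=\frac1K\sum_{k=1}^KN_k$ and $\bar Y=Y+\bar N$. The variance of $\bar N$ is $\nu-1$. The differences $N_k-\bar N$ are uncorrelated with $\bar N$ and hence independent of it. Let $D$ collect these differences over all times, and make $D$ public.

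Since $Y_k=\bar Y+(N_k-\bar N)$, every noisy-feedback code is now a perfect-feedback scheme for the MAC with output $\bar Y$ and noise variance $\nu$. Writing $W$ for the messages, the first tool of the Appendix and \eqref{eq:CFB} give
\begin{align} \label{eq:aux}
   I(W;\bar Y^n|D)\le n\,\CFB(\pi/\nu).
\end{align}
In the rest of this proof, the index $i$ denotes time. Let $T_i=(Y^{i-1},\bar Y^{i-1},D)$ and $r_i=h(Y_i|T_i)-h(Z)$, and let $r$ be the average of the $r_i$. We have
\begin{align} \label{eq:rate}
   I(W;Y^n)\le I(W;Y^n,\bar Y^n|D)=nr .
\end{align}
On the other hand,
\begin{align}
   I(W;\bar Y^n|D) & \ge\sum_{i=1}^n\left[h(Y_i+\bar N_i|T_i)-h(Z)-\ln\nu\right] \nonumber\\
   & \ge\sum_{i=1}^n\ln\frac{e^{r_i}+\nu-1}{\nu} \nonumber\\
   & \ge n\ln\frac{e^{r}+\nu-1}{\nu}.
   \label{eq:EPI}
\end{align}
The three steps use that conditioning reduces entropy, the conditional entropy power inequality~\cite{EK}, and convexity. Combining \eqref{eq:aux} and \eqref{eq:EPI} gives $e^r-1\le\pi\lambda^*(\pi/\nu)$. The bound \eqref{eq:converse} follows from \eqref{eq:rate} and Fano's inequality.

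\section{Conclusions}
\label{sec:conclusions}
At a fixed total power, uncorrelated feedback noises of bounded variance cost a vanishing fraction of the capacity region of a Gaussian MAC as the beamforming gain grows. For a massive number of equal-power users, the sum-rate capacity is given by \eqref{eq:Cinf}, whatever the noise variance. A common Gaussian component of the feedback noises cannot be removed.

The result concerns a limit and is not a practical design. The block length grows before $K$ does, the users must be phase-synchronous, and the crude constants in Property~\ref{p:region} require an extremely large $K$. We do not know whether the logarithmic convergence is necessary. In particular, Properties~\ref{p:limit} and~\ref{p:converse} leave the limit open for $\sigma^2=K^\alpha$ with $0<\alpha\le1$.

Also, at a fixed total transmit power, the received power of our codes grows as the loss tends to zero. The massive capacity remains open if the received power is constrained, or if the feedback channels have finite capacity.

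\appendix
Both tools are based on known arguments. The first is concatenation, which was used for noisy feedback in~\cite{LW}. Consider a scheme of length $n$ for any channel of this paper. The inputs of user $k$ depend on its past observations, a private variable $W_k$, and a public variable $D$. The variables $W_1,\dots,W_K,D$ are independent of each other and of the noises, and the expected energies are at most $nP_k$. Let $\Omega$ consist of $D$ and the receiver's observations.

Independent repetitions of the scheme form a memoryless MAC without feedback, with inputs $W_k$ and output $\Omega$. Random coding for this MAC~\cite{EK} achieves the rates
\begin{align}
   R_k=I(W_k;\Omega)/n, \quad k=1,\dots,K
\end{align}
and it also achieves the sum rate $I(W_1,\dots,W_K;\Omega)/n$. Append an arbitrarily small fraction of idle channel uses, and let a user fall silent if its next symbol would exceed its energy budget. By the law of large numbers, this happens with vanishing probability. We may then fix the codebooks and public variables at values for which the error probability is small. Thus, public randomness does not enlarge the capacity regions, and codes may be assumed to obey their energy constraints for all messages and observations.

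Suppose further that $W_k$ consists of $L$ independent uniform messages, each of which is decoded with error probability at most $\delta$. Fano's inequality gives
\begin{align}
   I(W_k;\Omega)\ge(1-\delta)H(W_k)-L\ln2 .
\end{align}
When many copies of a long code are run side by side, it therefore suffices that each copy has a small error probability.

The second tool is the mixing argument of Shomorony and Avestimehr~\cite{SA}. Suppose that, in each of $n$ steps, all terminals observe the same vector
\begin{align}
   \mathbf x+\mathbf Z+\boldsymbol\Xi\in\mathbb C^b
\end{align}
where $\mathbf x$ is the sum of the users' vectors. The noises $\mathbf Z$ and $\boldsymbol\Xi$ are independent of each other, of the messages, and of the past. Their entries are i.i.d.\ over positions and steps, with distributions that do not depend on $b$. The entries of $\mathbf Z$ are circularly symmetric Gaussian with positive variance, and the two noise powers sum to at most $w$.

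Take a perfect-feedback code of length $n$ for Gaussian noise of variance $w$ that always obeys its energy constraints, and run $b$ copies. In each step, every user applies the unitary discrete Fourier transform to its $b$ symbols. It then multiplies the entries by fresh public i.i.d.\ uniform phase factors, which are the same for all users. All terminals invert these two operations at the output. The energies are unchanged.

Each copy now sees noise that is i.i.d.\ over the $n$ steps. This noise is the sum of a Gaussian variable and an independent, normalized sum of $b$ i.i.d.\ circularly symmetric variables. The latter sum converges in distribution to a Gaussian variable by the central limit theorem. Adding the Gaussian part makes the densities converge pointwise, and hence in total variation by Scheff\'e's lemma. The terminals add public Gaussian noise to bring the variance up to $w$. Since $n$ is fixed, the error probability of each copy tends to that of the original code as $b\to\infty$.

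\end{document}
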